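# Plug-in resampling beyond the central limit theorem: sharp Type-I error bounds for sparse, large-scale testing

Claude

*Autonomous unpublished manuscript*

## Abstract

The distilled conditional randomization test (dCRT) and its saddlepoint approximation (spaCRT) are used when data are too sparse, and significance levels too small, for a normal approximation. Yet the proofs of their validity with fitted nuisance models rely on a normal approximation. We give a finite-sample theory that needs no such approximation for the test statistic. Suppose a binary predictor follows a logistic model with $d$ well-conditioned covariates and $N$ expected events, fitted in sample. For every outcome distribution and every outcome regression method, the dCRT has Type-I error at most $(2+o(1))\alpha$ when $d\log(e/\alpha)=o(\sqrt N)$. The same holds for the test that fastSPA approximates. The constant 2 is optimal even when all models are correct, and so is the condition on $d$. When no observation dominates the statistic, the dCRT and spaCRT have Type-I error $(1+o(1))\alpha$. We also construct a resampling-free test with Type-I error at most $(1+o(1))\alpha$ for arbitrary outcomes. Our main tool shows that every weighted Bernoulli sum becomes nearly ancillary, far into its tails, after subtracting a Huber regression fit from its weights.

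**Keywords:** ancillarity, conditional randomization test, mid-$p$-value, relative error, saddlepoint approximation, sparsity.

## 1 Introduction

### 1.1 The regime in which resampling is needed

A single-cell CRISPR screen may test a rare perturbation against a rarely expressed gene. A genetic study may test a rare variant against a rare disease. Each variable is nonzero hundreds of times, so a null model can be estimated, but the two may be nonzero together only a few times. The score statistic is then far from Gaussian, while multiplicity pushes the level $\alpha$ to $10^{-6}$ or below.

The usual remedy is to fit the null model once and compute a tail probability as if that fit were true. The dCRT (Liu et al., 2022) does this by simulation. The spaCRT (Niu, Ray Choudhury, and Katsevich, 2025) and fastSPA (Dey et al., 2017) do it by a saddlepoint approximation (SPA). Their users need to know whether $\mathbb P[p\le\alpha]/\alpha$ is controlled when the null model is estimated, $\alpha$ is tiny, and the statistic has no Gaussian limit.

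### 1.2 Existing approaches

Conditional randomization is exact when the predictor's conditional law is known (Candès et al., 2018). With an in-sample fit, Niu et al. (2024) prove validity through asymptotic equivalence with the normality-based GCM test (Shah and Peters, 2020). That argument cannot distinguish the two tests. Niu, Ray Choudhury, and Katsevich (2025) distinguish them when both regression functions are known, and leave the general comparison open.

The revision of that paper (Niu et al., 2026) is the closest earlier work. It gives finite-sample bounds on the SPA error, identifies the resampling test behind fastSPA, and proves Type-I error control under growing sparsity. Its validity results concern fixed levels and use Gaussian limits. Its Section 2.1 records that validity beyond this regime is supported empirically but not proved there. The permutation tests of Ai and Niu (2026) also use Gaussian limits under the conditional independence null.

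Total variation bounds (Berrett et al., 2020; Barber and Janson, 2022) allow non-Gaussian statistics, but their additive errors overwhelm very small levels. General results on plug-in $p$-values treat asymptotically normal statistics (Robins, van der Vaart, and Ventura, 2000; DiCiccio and Young, 2008) or give structural properties in discrete models (Lloyd, 2012).

A factor of two is known for posterior predictive $p$-values averaged over the prior (Meng, 1994) and for mid-$p$-values (Rubin-Delanchy, Heard, and Lawson, 2019). Pierce and Peters (1999) and Johnsen et al. (2023) discuss mid-$p$-values in connection with approximate conditioning and SPAs.

### 1.3 Our contributions

1. We show that **every** weighted sum in a logistic model has a nearly ancillary linear centering, with relative error bounds in the tails (Theorem 1).
2. We deduce a finite-sample Type-I error bound of about $2\alpha$ for the dCRT and for fastSPA's target, with no assumption on the outcome (Theorem 2). A guarded spaCRT replaces the 2 by 1 (Theorem 3).
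3. When no observation dominates, we prove relative calibration of the dCRT and spaCRT at levels beyond the range of the normal approximation (Theorem 4).
4. We show that the constant and the condition on $d$ are sharp, and that the calibration range is sharp up to a logarithm. We also show that double robustness fails under extreme sparsity, and that a small buffer restores it (Section 5 and Theorem 5).

**Paper outline.** Section 2 states the centering theorem. Section 3 defines the tests, Section 4 gives their guarantees, and Section 5 treats sharpness. All proofs are in the appendix. Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $|\cdot|$ is the Euclidean norm.

## 2 Ancillary centering of weighted sums

Fix $Z\in\mathbb R^{n\times d}$ of rank $d$, and suppose

$$X_i\overset{\rm ind}{\sim}\mathrm{Ber}(\mu_i),\qquad \operatorname{logit}\mu_i=Z_i^\top\gamma. \tag{1}$$

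Define

$$v_i\equiv\mu_i(1-\mu_i),\quad \mathcal I\equiv\sum_i v_iZ_iZ_i^\top,\quad u_i\equiv\mathcal I^{-1/2}Z_i,\quad \delta\equiv\max_i|u_i|,\quad \kappa\equiv\delta\sqrt d .$$

Let $U$ have rows $u_i^\top$, and note that $\sum_i v_iu_iu_i^\top=I_d$. The design enters our error bounds through $\kappa$. Put $N\equiv\sum_i v_i$, which for a rare predictor is essentially the expected number of ones. If the entries of $Z$ are bounded and $\lambda_{\min}(\mathcal I)\gtrsim N$, then $\kappa\asymp d/\sqrt N$. We call such designs *well-conditioned*.

For $h\in\mathbb R^d$, let $\mathbb P_h$ be the model with logits $Z_i^\top\gamma+u_i^\top h$, means $\mu_i(h)$ and variances $v_i(h)$. Its score is $S_h\equiv\sum_i u_i(X_i-\mu_i(h))$. Define two norms and a neighborhood by

$$\|h\|_4\equiv\Big(\sum_i v_i(u_i^\top h)^4\Big)^{1/4},\qquad \|h\|_*\equiv\frac{|h|}{\sqrt d}+\frac{\|h\|_4}{\sqrt\kappa},\qquad \mathcal B\equiv\{h:\|h\|_*\le\kappa^{-1/2}\}.$$

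The error of the maximum likelihood estimate (MLE) has $\|\cdot\|_*$-norm of order one (Lemma 3).

**Theorem 1 (Ancillary centering).** *For every $a\in\mathbb R^n$ there is $b^*\in\mathbb R^d$ with the following property. Let $L\ge1$ satisfy $\varepsilon\equiv\sqrt{\kappa L}\le c$, and put*

$$T\equiv(a-Ub^*)^\top X,\qquad F_h(t)\equiv\mathbb P_h[T\ge t],\qquad G_h(t)\equiv F_h(t)+e^{-L}.$$

*Then, for all $h,h'\in\mathcal B$, all $t,y\in\mathbb R$, and all $k$ with $\mathrm{Var}_h[k^\top S_h]=1$,*

$$|\log G_h(t)-\log G_{h'}(t)|\le C\varepsilon\,(1+\|h-h'\|_*), \tag{2}$$

$$\big|\mathbb P_h[T\ge t,\ k^\top S_h\le y]-F_h(t)\Phi(y)\big|\le C\varepsilon\,G_h(t). \tag{3}$$

**Remark 1 (Interpretation).** Down to probabilities of order $e^{-L}$, the tails of $T$ barely depend on the nuisance parameter, and tail events are nearly independent of each direction of the score. This is a quantitative counterpart of the independence in Basu's (1955) theorem. The weights are arbitrary. The law of $T$ may be nearly Gaussian, lattice, compound Poisson, or a combination of these on different scales.

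**Remark 2 (The choice of centering).** Least-squares centering gives the efficient score and removes correlation with $S_0$. That is not enough here, because an arbitrarily small leftover multiple of $S_0$ decides how ties are broken. We use a Huber regression with a jointly chosen scale (Huber, 1964), which may degenerate to least absolute deviations.

## 3 Plug-in tests and a guarded spaCRT

### 3.1 Background: the dCRT and its saddlepoint approximation

We test $H_0:X\perp\!\!\!\perp Y\mid Z$. Let $a_i=Y_i-\widehat\mu_y(Z_i)$, where $\widehat\mu_y$ is learned from $(Y,Z)$ by any method. More generally, $a$ may be any function of $(Y,Z)$. We condition on $(Y,Z)$, so that under $H_0$ the weights are fixed and $X$ follows (1).

Let $\widehat\mu_i$ and $\widehat v_i$ be the means and variances at the logistic MLE. Let $\widetilde{\mathbb P}$ denote resampling of independent $\widetilde X_i\sim\mathrm{Ber}(\widehat\mu_i)$. With infinitely many resamples, the $p$-values of interest belong to the family

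$$p(b)\equiv\widetilde{\mathbb P}\big[(a-Ub)^\top(\widetilde X-\widehat\mu)\ge(a-Ub)^\top(X-\widehat\mu)\big],\qquad b\in\mathbb R^d.$$

The dCRT uses $p_{\rm dCRT}\equiv p(0)$. Its orthogonalized version $p_{\rm orth}\equiv p(\widehat b)$ uses the weights

$$\widetilde a\equiv a-U\widehat b\equiv a-Z(Z^\top\widehat VZ)^{-1}Z^\top\widehat Va,\qquad \widehat V\equiv\mathrm{diag}(\widehat v_i).$$

When $X$ is disease status and $a$ is a genotype, $p_{\rm orth}$ is the response-resampling $p$-value that Niu et al. (2026) identify as fastSPA's target. We set all $p$-values to 1 if the MLE does not exist.

Let $K$ be the cumulant generating function of the resampled statistic and $t$ the observed value. The Lugannani–Rice (1980) approximation is

$$1-\Phi(r)+\phi(r)(1/\lambda-1/r),$$

where $K'(\hat s)=t$, $\lambda=\hat s\sqrt{K''(\hat s)}$ and $r=\mathrm{sgn}(\hat s)\sqrt{2(\hat st-K(\hat s))}$. Applied to $p_{\rm dCRT}$, it gives $p_{\rm spaCRT}$.

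### 3.2 The guarded spaCRT

We modify the spaCRT in three ways. We orthogonalize the weights, lower the cutoff by a vanishing fraction of a standard deviation, and replace the tail approximation by an upper bound.

> **Algorithm 1: guarded spaCRT**
>
> 1. Compute $\widehat\mu$, $\widetilde a$, $\widehat\sigma^2\equiv\sum_i\widehat v_i\widetilde a_i^2$, and the value $\widehat\kappa$ of $\kappa$ at the MLE.
> 2. Set $\Delta\equiv\widehat\sigma\sqrt{\widehat\kappa}\,\log(e+1/\widehat\kappa)$ and $t\equiv\widetilde a^\top(X-\widehat\mu)-\Delta$. If $t\le0$, output 1.
> 3. Solve $K'(\hat s)=t$, where $K(s)\equiv\sum_i\{\log(1-\widehat\mu_i+\widehat\mu_ie^{s\widetilde a_i})-s\widetilde a_i\widehat\mu_i\}$.
> 4. Let $\widetilde v_i$ be the Bernoulli variance at natural parameter $\operatorname{logit}\widehat\mu_i+\hat s\widetilde a_i$. Set $\lambda\equiv\hat s\sqrt{K''(\hat s)}$ and $\Lambda\equiv\sum_i\widetilde v_i|\widetilde a_i|^3/K''(\hat s)^{3/2}$.
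>
> **Output:** $p_{\rm guard}\equiv e^{K(\hat s)-\hat st}\min\{1,\ e^{\lambda^2/2}(1-\Phi(\lambda))+1.12\,\Lambda\}$.

The root in Step 3 always exists, because $t$ lies strictly between the mean and the maximum of the resampled statistic. The output is Robinson's (1982) formula plus its Berry–Esseen error. Tail bounds of this form are known (Fan, Grama, and Liu, 2015); the new part is the guarantee for the resulting test.

## 4 Theoretical guarantees

In this section, probabilities are under $H_0$ and conditional on $(Y,Z)$. Fix $\alpha\in(0,1/2]$ and write

$$L\equiv\log(e/\alpha),\qquad\varepsilon\equiv\sqrt{\kappa L}.$$

For well-conditioned designs, $\varepsilon\to0$ exactly when $dL=o(\sqrt N)$.

### 4.1 General theory: arbitrary outcomes

**Theorem 2 (Factor of two).** *Under model (1), if $\varepsilon\le c$, then for every $a\in\mathbb R^n$,*

$$\mathbb P\Big[\inf_{b\in\mathbb R^d}p(b)\le\alpha\Big]\le2\alpha\,\{1+C\varepsilon\log(1/\varepsilon)\}.$$

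*In particular, this bound holds for $p_{\rm dCRT}$ and $p_{\rm orth}$.*

**Theorem 3 (Validity of the guarded spaCRT).** *Under the same assumptions,*

$$\mathbb P[p_{\rm guard}\le\alpha]\le\alpha\,\{1+C\varepsilon\log(1/\varepsilon)\}.$$

*Moreover, write $z\equiv\widetilde a^\top(X-\widehat\mu)/\widehat\sigma$. Along any sequence of datasets with $z\ge1$ and $z(\max_i|\widetilde a_i|+\Delta)/\widehat\sigma\to0$, we have $p_{\rm guard}/p_{\rm orth}\to1$.*

**Remark 3 (Scope).** The outcome may be heavy-tailed or have a single nonzero entry, and its regression may be inconsistent or overfitted. The bounds do not involve $Y$, so they also hold after averaging over $Y$. With $m$ hypotheses and $d\log m=o(\sqrt N)$, Bonferroni correction of $p_{\rm guard}$ therefore controls the family-wise error rate asymptotically. The last assertion of Theorem 3 is deterministic, so it also applies under alternatives.

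### 4.2 Calibration when no observation dominates

Let $b^\circ\equiv\sum_iv_ia_iu_i$ be the least-squares coefficient at the true parameter, and let $a^\circ\equiv a-Ub^\circ$. Define

$$\sigma^2\equiv\sum_iv_i(a_i^\circ)^2,\qquad\omega\equiv\max_i|a_i^\circ|/\sigma,\qquad\rho\equiv|b^\circ|/\sigma .$$

Thus $\omega$ is the largest standardized weight, and $\rho$ measures the linear covariate signal left in the weights.

**Theorem 4 (Relative calibration).** *Under model (1), suppose $\sigma>0$ and $\zeta\equiv\sqrt L(\sqrt\kappa+\omega+\rho)\le c$. Then, for $p\in\{p_{\rm dCRT},p_{\rm spaCRT}\}$,*

$$\big|\mathbb P[p\le\alpha]/\alpha-1\big|\le C\zeta\log(1/\zeta).$$

*The same holds for $p_{\rm orth}$ and its Lugannani–Rice approximation, with $\rho$ omitted from $\zeta$.*

**Remark 4 (Gain over the normal approximation).** Regard $N_{\rm eff}\equiv\omega^{-2}$ as an effective sample size. The orthogonalized test is calibrated when $L=o(\min\{N_{\rm eff},\sqrt N/d\})$. For skewed sums, Cramér's range for the normal approximation is only $L=o(N_{\rm eff}^{1/3})$, even with a known null model.

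### 4.3 Black-box predictor models

Now let the $\mu_i\in(0,1)$ be arbitrary, and let $\widehat\mu\in(0,1)^n$ be any estimate, possibly fitted in sample. For a possibly data-dependent buffer $\Delta$, define

$$p_\Delta\equiv\widetilde{\mathbb P}[a^\top\widetilde X\ge a^\top X-\Delta],\qquad B\equiv a^\top(\widehat\mu-\mu),\qquad\sigma_a^2\equiv\sum_iv_ia_i^2 .$$

**Theorem 5 (Double robustness without normality).** *Let $a\ne0$, $\xi\in(0,1)$ and $\ell\equiv\log(e/(\alpha\xi))$, and suppose $\ell\sqrt\xi\le c$. Let $\mathcal A$ be the event that*

$$\max_i|\operatorname{logit}\widehat\mu_i-\operatorname{logit}\mu_i|\le\xi\quad\text{and}\quad\Delta\ge|B|+5\sigma_a\sqrt{\xi\ell}.$$

*Then $\mathbb P[p_\Delta\le\alpha]\le\alpha(1+C\ell\sqrt\xi)+\mathbb P[\mathcal A^c]$.*

For residual weights, $B$ is the usual doubly robust remainder: a product of the two regression errors, plus the predictor error weighted by outcome noise. Suppose the logits are uniformly consistent and $B=o_{\mathbb P}(\sigma_a)$. Then any buffer with $\Delta/\sigma_a\to0$ slowly enough gives asymptotic validity at each fixed level.

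## 5 Sharpness

Our first example has many events in each variable but only a bounded number of co-occurrences. Its probabilities average over both $X$ and $Y$.

**Proposition 1 (Rare predictor and rare outcome).** *Let $Z_i=1$, and let $X_i\sim\mathrm{Ber}(n^{-1/2})$ and $Y_i\sim\mathrm{Ber}(\nu n^{-1/2})$ all be independent, so that $\kappa\to0$. Fit both means by sample averages, fix $\alpha<1/2$, and let $n\to\infty$.*

*(a) For $\nu=2\alpha$, the Type-I error of the dCRT tends to $1-e^{-2\alpha}$.*

*(b) For $\nu=\frac12\alpha\log(1/\alpha)$ and $\alpha$ small enough, the Type-I error of the spaCRT has limit inferior at least $\frac13\alpha\log(1/\alpha)$.*

*(c) For every $\nu>0$, the Type-I error of the left-sided GCM test has limit inferior at least $e^{-\nu}$.*

*(d) Use instead the true outcome mean and $\widehat\mu_i=(1+n^{-1/8})\mu_i$. For $\nu=\alpha$, the Type-I error of the dCRT tends to 1.*

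Letting $\alpha\downarrow0$ in (a) shows that the constant 2 is optimal. Part (b) shows that the unguarded spaCRT satisfies no constant-factor bound. Part (c) and Theorem 2 separate the GCM test from the dCRT with fitted nuisances. In (d) the product of the regression errors is zero, so the buffer in Theorem 5 cannot be dropped.

**Proposition 2 (Dimension and level).**

*(a) There are well-conditioned designs, with $d/\sqrt N\to\infty$ arbitrarily slowly, and weights for which $p_{\rm dCRT}\to0$ in probability under $H_0$.*

*(b) Let $Z_i=1$ and $\mu_i=1/4$. Let half the weights be $+1$ and half $-1$, so that $\rho=0$ and $\omega\asymp\kappa\asymp n^{-1/2}$. If $L/\sqrt{n\log n}\to\infty$ and $L=o(n)$, then $\mathbb P[p_{\rm dCRT}\le\alpha]/\alpha\to0$.*

In the setting of (b), Theorem 4 gives calibration for $L=o(\sqrt n)$. That range is therefore optimal up to a factor $\sqrt{\log n}$.

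## 6 Discussion

Under a fitted logistic model, the validity of plug-in resampling up to a factor of two depends only on the information available for the fit. It does not depend on the number of co-occurrences. The factor arises because the fitted score breaks ties like a fair coin.

Several questions remain. Theorems 2–4 assume a correct predictor model, and Theorem 5 assumes uniform consistency. We have not computed the universal constants or tuned the buffer, so the guarded test may be conservative at moderate $N$. Finally, Proposition 2(b) shows that calibration fails beyond our range of levels, but we do not know whether the upper bound $2\alpha$ persists for all $L=o(N)$ at fixed $d$.

## References

- Ai, J. and Z. Niu (2026). Conditional independence testing through marginal permutation. arXiv:2611.03255.
- Barber, R. F. and L. Janson (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* 50.
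- Basu, D. (1955). On statistics independent of a complete sufficient statistic. *Sankhyā* 15.
- Berrett, T., Y. Wang, R. F. Barber, and R. Samworth (2020). The conditional permutation test for independence while controlling for confounders. *JRSS B* 82.
- Candès, E., Y. Fan, L. Janson, and J. Lv (2018). Panning for gold. *JRSS B* 80.
- Chen, L., L. Goldstein, and Q.-M. Shao (2011). *Normal Approximation by Stein's Method*. Springer.
- Devroye, L. and G. Lugosi (2008). Local tail bounds for functions of independent random variables. *Ann. Probab.* 36.
- Dey, R., E. Schmidt, G. Abecasis, and S. Lee (2017). A fast and accurate algorithm to test for binary phenotypes and its application to PheWAS. *Am. J. Hum. Genet.* 101.
- DiCiccio, T. and G. A. Young (2008). Conditional properties of unconditional parametric bootstrap procedures for inference in exponential families. *Biometrika* 95.
- Fan, X., I. Grama, and Q. Liu (2015). Sharp large deviation results for sums of independent random variables. *Sci. China Math.* 58.
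- Huber, P. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.
- Johnsen, P. et al. (2023). Saddlepoint approximations to score test statistics in logistic regression for analyzing genome-wide association studies. *Stat. Med.* 42.
- Keller, N. and O. Klein (2019). Biased halfspaces, noise sensitivity, and local Chernoff inequalities. arXiv:1710.07429.
- Liu, M., E. Katsevich, L. Janson, and A. Ramdas (2022). Fast and powerful conditional randomization testing via distillation. *Biometrika* 109.
- Lloyd, C. (2012). Some non-asymptotic properties of parametric bootstrap P-values in discrete models. *Electron. J. Statist.* 6.
- Lugannani, R. and S. Rice (1980). Saddle point approximation for the distribution of the sum of independent random variables. *Adv. Appl. Probab.* 12.
- Meng, X.-L. (1994). Posterior predictive p-values. *Ann. Statist.* 22.
- Niu, Z., A. Chakraborty, O. Dukes, and E. Katsevich (2024). Reconciling model-X and doubly robust approaches to conditional independence testing. *Ann. Statist.* 52.
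- Niu, Z., J. Ray Choudhury, and E. Katsevich (2025). The conditional saddlepoint approximation for fast and accurate large-scale hypothesis testing. arXiv:2407.08911, June 2025 version.
- Niu, Z., Z. Huang, J. Ray Choudhury, and E. Katsevich (2026). Saddlepoint approximations for plug-in resampling. arXiv:2407.08911, revised version.
- Pierce, D. and D. Peters (1999). Improving on exact tests by approximate conditioning. *Biometrika* 86.
- Robins, J., A. van der Vaart, and V. Ventura (2000). Asymptotic distribution of P values in composite null models. *JASA* 95.
- Robinson, J. (1982). Saddlepoint approximations for permutation tests and confidence intervals. *JRSS B* 44.
- Rubin-Delanchy, P., N. Heard, and D. Lawson (2019). Meta-analysis of mid-p-values: some new results based on the convex order. *JASA* 114.
- Shah, R. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.
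- Shevtsova, I. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. *Dokl. Math.* 82.
- Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica* 16.

# Appendix

## A Some useful lemmas

In this section the $X_i$ are arbitrary independent Bernoulli variables. Let $D_if$ be the value of $f(X)$ at $X_i=1$ minus its value at $X_i=0$. We use the Margulis–Russo identity and a standard moment generating function bound:

$$\mathbb E[(X_i-\mu_i)f]=v_i\mathbb E[D_if],\qquad \log\mathbb Ee^{\sum_iy_i(X_i-\mu_i)}\le\sum_iv_iy_i^2\quad\text{if }\max_i|y_i|\le1. \tag{4}$$

Shifting a logit by $y$ changes the corresponding variance by a factor in $[e^{-|y|},e^{|y|}]$.

The first lemma is a version of the level-one inequality (Talagrand, 1996).

**Lemma 1.** *Let $w\in[-1,1]^n$, $\sum_iv_iw_i^2\le2M$, $1\le L\le M$, and $W\equiv\sum_iw_i(X_i-\mu_i)$. If $0\le f\le1$, then $\mathbb E[f|W|]\le4\sqrt{LM}(\mathbb Ef+e^{-L})$.*

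*Proof.* Assume $\pi\equiv\mathbb Ef>0$, and put $s=\sqrt{L/M}$. Jensen's inequality under $f\,d\mathbb P/\pi$, together with (4), gives $s\,\mathbb E[f|W|]\le\pi\log(2e^{2L}/\pi)$. Now use $\pi\log(1/\pi)\le\pi L+e^{-L}$. ∎

Let $\psi(x)\equiv\max(-1,\min(1,x))$. Call a triple $(a^*,\tau,w)$ *$M$-regular* if $w\in[-1,1]^n$, $\sum_iv_iw_i^2\le2M$, and one of the following holds:

- $\tau>0$, $w_i=\psi(a_i^*/\tau)$ for all $i$, and $\sum_iv_iw_i^2\ge M/2$;
- $\tau=0$, and $w_i=\mathrm{sgn}(a_i^*)$ whenever $a_i^*\ne0$.

**Lemma 2.** *Let $(a^*,\tau,w)$ be $M$-regular and $1\le L\le cM$. Put $T=a^{*\top}X$ and $G(t)=\mathbb P[T\ge t]+e^{-L}$. For each $t$,*

$$G(t)\le(1+C\sqrt{L/M})\,G(t+\tau). \tag{5}$$

*Moreover, there are functions $g:\mathbb R\to[0,1]$ and $q\ge0$, depending only on $(t,\tau)$, such that*

$$\mathbb E|g(T)-\mathbf 1(T\ge t)|+\mathbb Eq(T)\le C\sqrt{L/M}\,G(t), \tag{6}$$

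$$\sum_iv_i\,\mathbb E|D_ig(T)-w_iq(T)|\le C\sqrt{LM}\,G(t). \tag{7}$$

Inequality (5) limits how fast the tail can decay. Devroye and Lugosi (2008) and Keller and Klein (2019) give local tail bounds in the opposite direction.

*Proof.* If $\tau=0$, take $g=\mathbf 1(\cdot\ge t)$ and $q=0$. Then (5) and (6) are trivial. Since $|D_ig|=w_iD_ig$, the left side of (7) equals $\mathbb E[g(T)W]$, and Lemma 1 applies.

Otherwise rescale so that $\tau=1$. Let $J_i$ be the segment joining the values of $T$ at $X_i=0$ and $X_i=1$. Let $E_i$ be the event that $J_i$ meets $[t,t+1]$. Let $r$ rise linearly from 0 to 1 on $[t-1,t+2]$ and be constant on either side.

We always have $w_iD_ir(T)\ge0$. On $E_i$, the segment $J_i$ overlaps $[t-1,t+2]$ in length at least $|w_i|$, so $w_iD_ir(T)\ge w_i^2/3$. By (4) and Lemma 1,

$$\sum_iv_iw_i^2\,\mathbb P[E_i]\le3\mathbb E[r(T)W]\le C\sqrt{LM}\,G(t-1). \tag{8}$$

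Each $E_i$ is independent of $X_i$ and contains $\{t\le T\le t+1\}$. Hence the left side of (8) is at least $\mathbb E[V\mathbf 1(t\le T\le t+1)]$, where $V\equiv\sum_iw_i^2(X_i-\mu_i)^2$. The summands of $V$ lie in $[0,1]$ and $\mathbb EV\ge M/2$. Chernoff's inequality gives $\mathbb P[V<M/4]\le e^{-M/16}\le Ce^{-L}/\sqrt M$. Therefore

$$\mathbb P[t\le T\le t+1]\le\vartheta\,G(t-1),\qquad\vartheta\equiv C\sqrt{L/M}\le1/4. \tag{9}$$

If $G(t-1)\le2G(t)$, then (9) gives $G(t+1)\ge(1-2\vartheta)G(t)\ge G(t)/2$. The premise holds for all sufficiently negative $t$, so by induction it holds for all $t$. This proves (5), and lets us replace $G(t-1)$ by $2G(t)$ in (8) and (9).

Finally, let $g$ be a translate of a fixed smooth nondecreasing function, with $g=0$ below $t$ and $g=1$ above $t+1$. Let $q=g'$. Then (6) follows from (9). Also,

$$|D_ig(T)-w_iq(T)|\le Cw_i^2\,\mathbf 1(E_i).$$

Indeed, both terms on the left vanish off $E_i$. On $E_i$, use Taylor's theorem if $|a_i^*|\le1$, and boundedness of $g$ and $q$ otherwise. Now (7) follows from (8). ∎

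## B Proof of Theorem 1

For $h\in\mathcal B$ we have $\|h\|_4\le1$ and $\max_i|u_i^\top h|\le\sqrt\kappa$. Since $\kappa$ is small,

$$v_i/2\le v_i(h)\le2v_i,\qquad|v_i(h)-v_i|\le2v_i|u_i^\top h|. \tag{10}$$

For every $k$ we have $\|k\|_4\le\sqrt\delta\,|k|$, and hence $\|k\|_*\le2|k|$.

### B.1 Constructing the centering

Put $M=1/\kappa$. Maximize $\sum_iv_ia_iw_i$ over $w\in[-1,1]^n$ subject to

$$\sum_iv_iw_iu_i=0,\qquad\sum_iv_iw_i^2\le M. \tag{11}$$

Slater's condition holds at $w=0$. So there are multipliers $b^*\in\mathbb R^d$ and $\tau\ge0$ such that, with $a^*\equiv a-Ub^*$, an optimizer $w$ maximizes $\sum_iv_i(a_i^*w_i-\tau w_i^2/2)$ over the cube.

If $\tau>0$, then $w_i=\psi(a_i^*/\tau)$, and complementary slackness gives $\sum_iv_iw_i^2=M$. If $\tau=0$, then $w_i=\mathrm{sgn}(a_i^*)$ whenever $a_i^*\ne0$. By (10), this one triple is $M$-regular under every $\mathbb P_h$ with $h\in\mathcal B$. Note that $\sqrt{L/M}=\varepsilon$ and $\delta\sqrt{LM}=\varepsilon/\sqrt d$.

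### B.2 Proof of (2)

Fix $t$, and take $g,q$ from Lemma 2. By (10), (11) and Hölder's inequality,

$$\Big|\sum_iv_i(h)w_iu_i^\top k\Big|\le2\sum_iv_i|w_i|\,|u_i^\top h|\,|u_i^\top k|\le2\sqrt M\|h\|_4\|k\|_4\le2\|k\|_* .$$

Combine this with (6) and (7). For any function $\chi$ of $X$ with $|\chi|\le1$,

$$\Big|\sum_iv_i(h)(u_i^\top k)\,\mathbb E_h[\chi\,D_ig(T)]\Big|\le2\|k\|_*\mathbb E_hq(T)+C\delta|k|\sqrt{LM}\,G_h(t)\le C\varepsilon\|k\|_*G_h(t). \tag{12}$$

Let $H(h)\equiv\mathbb E_hg(T)+e^{-L}$. By (6), $|H(h)/G_h(t)-1|\le C\varepsilon$. By (4), the derivative of $H$ in direction $k$ is the sum in (12) with $\chi=1$. Thus $\log H$ is $C\varepsilon$-Lipschitz for $\|\cdot\|_*$ on the convex set $\mathcal B$, which proves (2).

### B.3 Proof of (3)

We use Stein's method with weight $g(T)$. Work under $\mathbb P_h$, and write $S=k^\top S_h$, $s_i=u_i^\top k$ and $G=G_h(t)$. Then $\sum_iv_i(h)s_i^2=1$, $|k|\le2$ and $|s_i|\le2\delta$.

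Let $f$ solve $f'(x)-xf(x)=\mathbf 1(x\le y)-\Phi(y)$, with $|f|\le1$ and $|f'|\le1$ (Chen, Goldstein, and Shao, 2011, Lemma 2.3). By (4) and the discrete product rule,

$$\mathbb E_h[Sf(S)g(T)]=\sum_iv_i(h)s_i\,\mathbb E_h\big[g(T)D_if+f(S)D_ig+(1-2X_i)D_if\,D_ig\big].$$

The second term contributes $O(\varepsilon G)$ by (12). By (6) and (7), the third contributes at most

$$\sum_iv_i(h)s_i^2\,\mathbb E_h|D_ig|\le\mathbb E_hq(T)+C\delta^2\sqrt{LM}\,G\le C\varepsilon G.$$

In the first term, $\sum_iv_i(h)s_iD_if$ is a weighted average of $f'(x)$ over points with $|x-S|\le2\delta$. At these points $|xf(x)-Sf(S)|\le2\delta(1+|S|)$. Lemma 1, applied with weights $s_i/(2\delta)$ and with $1/(4\delta^2)\ge L$ in place of $M$, gives

$$\delta\,\mathbb E_h[g(T)(1+|S|)]\le C\delta\sqrt L\,G\le C\varepsilon G.$$

Substitute the Stein equation and cancel $\mathbb E_h[Sf(S)g(T)]$. This yields

$$\mathbb E_h[g(T)\mathbf 1(S\le y-2\delta)]-C\varepsilon G\le\Phi(y)\,\mathbb E_hg(T)\le\mathbb E_h[g(T)\mathbf 1(S\le y+2\delta)]+C\varepsilon G.$$

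Replace $y$ by $y\pm2\delta$, using that $\Phi$ is Lipschitz and $\delta\le\varepsilon$. Then replace $g(T)$ by $\mathbf 1(T\ge t)$, using (6). This proves (3). ∎

## C Proofs of Theorems 2–4

Take $T,F_h,G_h$ from Theorem 1, and put $\beta\equiv e^{-L}=\alpha/e$. Let $\hat h$ be the MLE in the coordinates $h$. Define

$$R\equiv\|S_0\|_*,\qquad\mathcal E\equiv\{R\le\kappa^{-1/2}/6\}.$$

### C.1 Controlling the in-sample fit

**Lemma 3.** *Suppose $\varepsilon\le c$.*

*(a) On $\mathcal E$, the MLE exists and $\|\hat h\|_*\le3R$, so $\hat h\in\frac12\mathcal B$.*

*(b) $\mathbb P[\mathcal E^c]\le C\varepsilon\alpha$.*

*(c) For $h\in\frac12\mathcal B$, $|k|=1$, $y\ge0$ and all $t$,*

$$\mathbb P_h[T\ge t,\ |k^\top S_h|\ge y]\le Ce^{-y}G_h(t),\qquad\mathbb P[T\ge t,\ R\ge y]\le Ce^{-cy}G_0(t).$$

*Proof.* (a) If $S_0=0$, then $\hat h=0$. Otherwise, the log-likelihood at $h$ minus that at 0 is at most $|h||S_0|-\frac12e^{-\delta|h|}|h|^2$. On $\mathcal E$ this is negative when $|h|=3|S_0|$. By strict concavity, the MLE exists and $|\hat h|\le3|S_0|$. Taylor's theorem gives

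$$\widehat\mu_i-\mu_i=v_iu_i^\top\hat h+r_i,\qquad|r_i|\le v_i(u_i^\top\hat h)^2. \tag{13}$$

The score equation reads $S_0-\hat h=\sum_ir_iu_i$. By Cauchy–Schwarz, $|S_0-\hat h|\le\|\hat h\|_4^2$. Hence

$$\|S_0-\hat h\|_4\le\sqrt\delta\,\|\hat h\|_4^2\le\delta|\hat h|\,\|\hat h\|_4\le\|\hat h\|_4/2.$$

So $\|\hat h\|_4\le2\|S_0\|_4$, which proves (a).

For (b) and (c) we use the following fact. Let $j\ge4$, and suppose that under some measure $\|k^\top S_0\|_{L^j}\le m|k|$ for all $k$. Then

$$\|R\|_{L^j}\le2m. \tag{14}$$

To see this, apply Minkowski's inequality to $|S_0|^2$ in $L^{j/2}$ and to $\|S_0\|_4^4$ in $L^{j/4}$, and use $\sum_iv_i|u_i|^4\le\delta^2d=\kappa^2$.

(b) By (4), $\mathbb Ee^{k^\top S_0}\le e^{|k|^2}$ for $|k|\le1/\delta$. So we may take $m=2\sqrt j$ when $j\le\delta^{-2}$. Markov's inequality gives $\mathbb P[R>4e\sqrt j]\le e^{-j}$. Choosing $j=c/\kappa=cL/\varepsilon^2$ proves (b).

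(c) For $|k|\le1$ we have $h+k\in\mathcal B$. By (2) and (4),

$$\mathbb E_h[e^{k^\top S_h}\mathbf 1(T\ge t)]=\mathbb E_h[e^{k^\top S_h}]\,F_{h+k}(t)\le CG_h(t).$$

This gives the first bound. At $h=0$ it also gives (14) with $m=Cj$ under the subprobability measure $\mathbb P[\,\cdot\cap\{T\ge t\}]/G_0(t)$. Markov's inequality then gives the second bound. ∎

The next lemma handles the dependence between $T$ and $\hat h$.

**Lemma 4.** *Let $\varepsilon\le c$, $\varepsilon\log(1/\varepsilon)\le\eta\le c$, and $x\in\{\alpha,2\alpha\}$. Then*

$$\mathbb P[\mathcal E,\ G_{\hat h}(T)\le e^\eta(x+\beta)]\le x+C\eta\alpha.$$

*If no jump of $\log G_0$ exceeds $\eta$, then also*

$$\mathbb P[\mathcal E,\ G_{\hat h}(T)\le e^{-\eta}(\alpha+\beta)]\ge\alpha-C\eta\alpha.$$

*Proof.* On $\mathcal E$, (2) and Lemma 3(a) give $|\log G_{\hat h}(T)-\log G_0(T)|\le C_1\varepsilon(1+R)$ for a universal $C_1$.

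For $y>\beta$, let $A(y)\equiv\{G_0(T)\le y\}$. This is an upper tail event of the finitely supported variable $T$. Since $F_0(T)$ is a valid $p$-value, $\mathbb P[A(y)]\le y-\beta$. Lemma 3(c) then gives $\mathbb P[A(y),R\ge j]\le Ce^{-cj}y$.

Put $y_j=(x+\beta)e^{\eta+C_1\varepsilon(j+2)}$ and $J=\lceil C_2\log(1/\varepsilon)\rceil$, with $C_2$ large. The first event of the lemma is contained in

$$A(y_J)\cup\bigcup_{j>J}\big(A(y_j)\cap\{R\ge j\}\big).$$

Its probability is therefore at most $y_J-\beta+C\sum_{j>J}e^{-cj}y_j\le x+C\eta\alpha$.

For the second claim, put $y=(\alpha+\beta)e^{-\eta-C_1\varepsilon(J+1)}\in(\beta,1+\beta)$. The bound on the jumps gives $\mathbb P[A(y)]\ge e^{-\eta}y-\beta\ge\alpha-C\eta\alpha$. The event of interest contains $A(y)\cap\mathcal E\cap\{R<J\}$. Intersecting $A(y)$ with the last two events removes probability at most $C\varepsilon\alpha$. ∎

### C.2 Proof of Theorem 2

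Work on $\mathcal E$. Let $\widetilde T\equiv a^{*\top}\widetilde X$ and $\widetilde S\equiv U^\top(\widetilde X-\widehat\mu)$. Under $\widetilde{\mathbb P}$, this pair has the law of $(T,S_h)$ under $\mathbb P_h$ at $h=\hat h$. The score equation $U^\top(X-\widehat\mu)=0$ gives the identity

$$p(b)=\widetilde{\mathbb P}\big[\widetilde T+(b^*-b)^\top\widetilde S\ge T\big]. \tag{15}$$

By (3), simultaneously for all $b$,

$$p(b)\ge\widetilde{\mathbb P}\big[\widetilde T\ge T,\ (b^*-b)^\top\widetilde S\ge0\big]\ge\tfrac12F_{\hat h}(T)-C\varepsilon G_{\hat h}(T).$$

So $\inf_bp(b)\le\alpha$ implies $G_{\hat h}(T)\le e^{C\varepsilon}(2\alpha+\beta)$. Lemmas 4 and 3(b) finish the proof. ∎

### C.3 Comparing the centerings

By (11), $b^\circ-b^*=\sum_iv_i(a_i^*-\tau w_i)u_i$. The factor $a_i^*-\tau w_i$ vanishes unless $|w_i|=1$, and its modulus is at most $|a_i^*|$. Write $\sigma_*^2\equiv\sum_iv_i(a_i^*)^2=\sigma^2+|b^\circ-b^*|^2$. Then

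$$|b^\circ-b^*|\le\delta\sum_iv_i|a_i^*||w_i|\le\delta\sqrt M\,\sigma_*\le\sqrt\kappa\,\sigma_*.$$

On $\mathcal E$, we also have

$$\widehat b-b^\circ=\Big(\sum_i\widehat v_iu_iu_i^\top\Big)^{-1}\sum_i(\widehat v_i-v_i)a_i^\circ u_i.$$

Using (10) and Cauchy–Schwarz, we obtain on $\mathcal E$

$$|b^\circ-b^*|\le2\sqrt\kappa\,\sigma,\qquad|\widehat b-b^\circ|\le4\sqrt\kappa\,\sigma,\qquad\inf_b\sum_i\widehat v_i(a_i-u_i^\top b)^2\ge\sigma^2/2. \tag{16}$$

### C.4 Proof of Theorem 3

Let $p^+\equiv\widetilde{\mathbb P}[\widetilde a^\top(\widetilde X-\widehat\mu)\ge t]$, with $t$ as in Algorithm 1. For $t>0$, exponential tilting gives

$$p^+=e^{K(\hat s)-\hat st}\int_0^\infty\lambda e^{-\lambda y}\,\widetilde{\mathbb P}_{\hat s}[0\le\Xi\le y]\,dy,$$

where $\Xi$ is the resampled statistic standardized under the tilted law. The Berry–Esseen inequality for independent summands holds with constant $0.56$ (Shevtsova, 2010), and the Lyapunov ratio here is at most $\Lambda$. So the integral is at most 1, and is within $1.12\Lambda$ of $e^{\lambda^2/2}(1-\Phi(\lambda))$. Thus $p_{\rm guard}\ge p^+$ for every dataset.

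*Validity.* On $\mathcal E$, (16) shows that $(b^*-\widehat b)^\top\widetilde S$ has standard deviation at most $12\sqrt\kappa\,\widehat\sigma$. Also $\widehat\kappa/\kappa\in[1/2,2]$. Hence $\Delta$ is at least $c\log(1/\kappa)$ such standard deviations, and $1-\Phi(c\log(1/\kappa))\le C\sqrt\kappa\le C\varepsilon$. As in (15), inequality (3) gives

$$p^+\ge\widetilde{\mathbb P}\big[\widetilde T\ge T,\ (b^*-\widehat b)^\top\widetilde S\ge-\Delta\big]\ge F_{\hat h}(T)-C\varepsilon G_{\hat h}(T).$$

Apply Lemma 4 with $x=\alpha$, and Lemma 3(b).

*Equivalence.* Put $\widehat\omega=\max_i|\widetilde a_i|/\widehat\sigma$. Eventually $t>0$, and $K''(s)/\widehat\sigma^2\in[1/2,2]$ for $0\le s\le2z/\widehat\sigma$. It follows that

$$\hat s\le2z/\widehat\sigma,\qquad\lambda\le3z,\qquad\hat st-K(\hat s)\le2z^2,\qquad\Lambda\le2\widehat\omega.$$

Since $e^{\lambda^2/2}(1-\Phi(\lambda))\ge c/z$, we get $p_{\rm guard}/p^+\to1$ and $p^+\ge e^{-Cz^2}$. Now iterate (5) for the weights $\widetilde a$ under $\widetilde{\mathbb P}$, with $\tau=\widehat\omega\widehat\sigma$, $M=\widehat\omega^{-2}$, and $Cz^2$ in place of $L$. This gives $0\le p^+-p_{\rm orth}\le Cz(\widehat\omega+\Delta/\widehat\sigma)p^+=o(p^+)$. ∎

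### C.5 Proof of Theorem 4

Apply (5) with $\tau'=\max_i|a_i^*|$ and $M'=\sigma_*^2/\tau'^2$. By (16), $\tau'\le\sigma(\omega+2\sqrt\kappa)$, so $\sqrt{L/M'}\le2\zeta$. Iteration gives, for $h\in\mathcal B$,

$$|\log G_h(t+y)-\log G_h(t)|\le C(\zeta+\sqrt L\,|y|/\sigma). \tag{17}$$

Work on $\mathcal E$, with $b=0$ or $b=\widehat b$. Write $b^*-b=mk$, where $m\ge0$ and $|k|=1$. By (16), $\sqrt L\,m/\sigma\le6\zeta$. Let $J=\lceil2\log(1/\zeta)\rceil$. Split (15) according to the value of $k^\top\widetilde S$ and use Lemma 3(c):

$$p(b)\le F_{\hat h}(T-mJ)+C\sum_{j\ge J}e^{-j}G_{\hat h}(T-m(j+1)),$$

$$p(b)\ge F_{\hat h}(T+mJ)-Ce^{-J}G_{\hat h}(T+mJ).$$

With (17), these bounds give

$$|p(b)+\beta-G_{\hat h}(T)|\le C\zeta\log(1/\zeta)\,G_{\hat h}(T). \tag{18}$$

By (17), the jumps of $\log G_0$ are at most $C\zeta$. Also $\zeta\ge\varepsilon$. Lemma 3(b) and both parts of Lemma 4, with $\eta=C\zeta\log(1/\zeta)$, prove the claim for $p_{\rm dCRT}$ and $p_{\rm orth}$.

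For the SPAs we use the following case of Niu et al. (2026, Theorem 1). Consider independent centered summands with total variance 1, each bounded by $\omega'$, and a cutoff $z$ with $\omega'(1+|z|)\le c$. Then the saddlepoint exists, the Lugannani–Rice value is positive, and the ratio of the true tail to that value is within $C\omega'(1+|z|)$ of 1.

By (16), we may take $\omega'\le C\zeta/\sqrt L$ on $\mathcal E$. By the score equation and (13), the observed statistic equals

$$a^{\circ\top}(X-\mu)-\sum_ia_i^\circ r_i,\qquad\text{where }\Big|\sum_ia_i^\circ r_i\Big|\le\sigma\|\hat h\|_4^2\le\sigma.$$

By (4), $|a^{\circ\top}(X-\mu)|\le2\sigma\sqrt{L+\log(1/\zeta)}$ outside an event of probability at most $2\zeta\beta$. On the rest of $\mathcal E$, the relative SPA error is at most $C\zeta\log(1/\zeta)$. So (18) holds there for the SPA as well, and the same argument applies. ∎

## D Proof of Theorem 5

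Fix a dataset in $\mathcal A$. Put $\tau=\sigma_a\sqrt{\xi/\ell}$ and $\mathcal H=\{i:|a_i|>\tau\}$. Then $\sum_{\mathcal H}v_i\le\ell/\xi$.

Let $X'$ have independent Bernoulli coordinates, with means $\widehat\mu_i$ on $\mathcal H$ and $\mu_i$ elsewhere. Let $F$ be the true tail function of $a^\top X$, and $F_1$ that of $a^\top X'$. Interpolate the logits linearly between these two laws. The derivative of a tail probability along this path is bounded by Lemma 1, with $M=\ell/\xi$, with $\ell$ in place of $L$, and with $w_i$ the logit change divided by $\xi$. Integrating gives

$$F(t)+e^{-\ell}\le e^{C\ell\sqrt\xi}\,(F_1(t)+e^{-\ell})\quad\text{for all }t.$$

Couple $\widetilde X_i$ and $X_i'$ monotonically, independently over $i$, and let $D=a^\top(\widetilde X-X')$. The coordinates in $\mathcal H$ agree. Every other pair differs with probability $|\widehat\mu_i-\mu_i|\le2\xi v_i$. Hence

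$$|\mathbb ED-B|\le2\xi\sum_{\mathcal H}v_i|a_i|\le2\xi\sigma_a^2/\tau=2\sigma_a\sqrt{\xi\ell}.$$

By (4), $\log\mathbb Ee^{-(D-\mathbb ED)/\tau}\le2\ell$. So $D<\mathbb ED-3\ell\tau$ has probability at most $e^{-\ell}$. Since $\ell\tau=\sigma_a\sqrt{\xi\ell}$, the same is true of $D<-\Delta$. Therefore $p_\Delta\ge F_1(a^\top X)-e^{-\ell}$.

On $\mathcal A$, the event $p_\Delta\le\alpha$ thus implies

$$F(a^\top X)\le e^{C\ell\sqrt\xi}(\alpha+2e^{-\ell})\le\alpha(1+C\ell\sqrt\xi).$$

The result follows because $F(a^\top X)$ is a valid $p$-value. ∎

## E Proofs for Section 5

### E.1 Proof of Proposition 1

Let $Q=\sum_iX_iY_i$ and $N_x=\sum_iX_i$, with resampled versions $\widetilde Q$ and $\widetilde N_x$. Let $\Pi\sim\mathrm{Poisson}(\nu)$. Then $Q$ converges in law to $\Pi$. So does $\widetilde Q$, conditionally on the data and in probability.

(a) We have $a^\top(\widetilde X-X)=\widetilde Q-Q-\bar Y(\widetilde N_x-N_x)$. Given the data, $\widetilde N_x-\widetilde Q$ is binomial and independent of $\widetilde Q$. Its mean is $N_x-O_{\mathbb P}(1)$ and its standard deviation is of order $n^{1/4}$. Thus $\bar Y(\widetilde N_x-N_x)\to0$, and its sign is asymptotically a fair coin independent of $\widetilde Q$. Consequently,

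$$p_{\rm dCRT}-\pi(Q)\xrightarrow{\mathbb P}0,\qquad\pi(j)\equiv\mathbb P[\Pi>j]+\tfrac12\mathbb P[\Pi=j].$$

Now $\pi(0)>1/2$ and $\pi(1)=\int_0^\nu\frac12(1+x)e^{-x}dx<\nu/2=\alpha$. So asymptotically the test rejects exactly when $Q\ge1$.

(b) The function $K$ and its first two derivatives converge in probability, locally uniformly, to those of $\nu(e^s-1-s)$. Indeed, the units with $Y_i=0$ contribute only $O_{\mathbb P}(n^{-1/2})$. On $\{Q=1\}$ the observed statistic tends to $1-\nu$. Therefore $\lambda\to\log(1/\nu)$ and $r^2\to2\{\log(1/\nu)-1+\nu\}$.

Since $1-\Phi(r)-\phi(r)/r=O(\phi(r)/r^3)$, the limiting $p$-value is

$$(1+o(1))\frac{e\nu}{\sqrt{2\pi}\log(1/\nu)}\quad\text{as }\nu\downarrow0.$$

For the stated $\nu$ and small $\alpha$, this is below $\alpha$, while $\mathbb P[\Pi=1]\ge\frac13\alpha\log(1/\alpha)$.

(c) On $\{Q=0\}$, the sum of the residual products tends to $-\nu$, while the sum of their squares is $O_{\mathbb P}(n^{-1/2})$. So the GCM statistic tends to $-\infty$ on this event.

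(d) The tie-breaking term is now $\nu n^{-1/2}(\widetilde N_x-N_x)=\nu n^{-1/8}(1+o_{\mathbb P}(1))$. It lies in $(0,1)$ with probability tending to 1. Hence

$$p_{\rm dCRT}=\widetilde{\mathbb P}[\widetilde Q>Q]+o_{\mathbb P}(1)\le1-e^{-\nu}+o_{\mathbb P}(1),$$

and $1-e^{-\alpha}<\alpha$. ∎

### E.2 Proof of Proposition 2

(a) Take $d$ strata. Stratum $j$ has $m$ units whose covariate is the basis vector $e_j$, and $m$ units whose covariate is $2e_j$. Let $\gamma_j=-\log2$. The two means are $1/3$ and $1/5$; denote their variances by $v'$ and $v''$. Give the two types of unit the weights $2v''$ and $-v'$. Let $m\to\infty$ and $d/m\to\infty$, with $\log d=o(m)$. Then $\kappa\asymp d/\sqrt N\asymp\sqrt{d/m}$, and the MLE exists with probability tending to 1.

The observed statistic is a sum of i.i.d. stratum contributions $T_j$, where we set $T_j=0$ if the stratum's MLE does not exist. Each $T_j/m$ is a bounded function of two sample proportions, smooth near their means.

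Expand the fitted means to second order in $\widehat\gamma_j-\gamma_j$. The weights cancel the linear term. The delta method for moments gives $\mathrm{Var}\,T_j=O(m)$ and

$$\mathbb ET_j\to\frac{v'v''\{2(1-2/5)-(1-2/3)\}}{v'+4v''}>0.$$

So the observed statistic exceeds $cd$ with probability tending to 1. The resampled statistic has mean zero and variance $O(md)$. Chebyshev's inequality gives $p_{\rm dCRT}=O_{\mathbb P}(m/d)$.

(b) Let $n=2m$, and let $k_1,k_2$ be the counts in the two halves. Outside an event of probability $O(e^{-cn})=o(\alpha)$, both $k_1/m$ and $k_2/m$ lie in $[0.2,0.3]$. Write them as $\widehat\mu\pm y$.

Let $q_j$ be the fitted probability of the counts $(k_1+j,k_2+j)$. These counts tie with the observed statistic, so $p_{\rm dCRT}\ge q_j$ for every $j$. The method of types gives $q_0\ge(m+1)^{-2}e^{-Cmy^2}$. Hence rejection forces $my^2\ge cL$.

For $0\le j\le m/10$,

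$$\log\frac{q_{j+1}}{q_j}\ge\log\frac{1-y^2/(1-\widehat\mu)^2}{1-y^2/\widehat\mu^2}-\frac{C(j+1)}m\ge cy^2-\frac{C(j+1)}m.$$

Sum these inequalities up to a small constant multiple of $my^2$. On rejection, this gives $\alpha\ge q_0e^{cmy^4}\ge q_0e^{cL^2/n}$.

Because $\widehat\mu$ maximizes the likelihood, the true probability of $(k_1,k_2)$ is at most $q_0$. There are at most $(m+1)^2$ pairs of counts. The rejection probability is therefore at most $(m+1)^2\alpha e^{-cL^2/n}+o(\alpha)=o(\alpha)$. ∎
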